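# Optimal Detection of Heterogeneous Structural Breaks in High-Dimensional Functional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study tests for mean breaks in $N$ functional time series of length $T$. At most $s$ series break, each at its own date and in its own direction, and the errors are linear processes with unknown, subject-specific coefficients. Under the assumptions of Li, Li and Shang (2024), we first construct a power enhancement component that preserves the null limit of their test and detects collections of breaks that are individually invisible. Under a stronger condition on cross-sectional dependence, we then show that the minimax detection rate for the total break energy is

$$s\ln\Big(1+\frac{\sqrt{N\ln T}}{s}\Big)+s\inf_{k\ge1}\Big(\frac{\sqrt N+NT^{2-3k}}{s}\Big)^{1/k}$$

for every $s$ and every polynomial growth rate of $N$. One test attains this rate without knowing $s$, the dates or the error distributions. The second term has infinitely many phases. It arises because serial dependence can imitate breaks at scattered dates.

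*Keywords*: cumulants, functional time series, minimax testing, power enhancement, structural breaks.

## 1 Introduction

Fully functional tests for a mean break in a single series of curves are well understood (e.g., Horváth, Kokoszka and Rice, 2014; Aue, Rice and Sönmez, 2018). In a large panel of such series, only some subjects may break, and their dates and jump functions may differ. Li, Li and Shang (2024), henceforth LLS, treat this problem by adding a power enhancement (PE) component (Fan, Liao and Yao, 2015) to the CUSUM statistic of the cross-sectional average. Their Theorem 1 gives consistency when the average has a large break, or when one subject has a break large enough to be found on its own. It does not cover many small breaks that cancel in the average, and it gives no lower bound.

Later work on subject-specific dates leaves this gap open. Tang, Zhuang and Zhou (2026) sum the squared CUSUM processes of the subjects. Their consistency result for accumulated breaks needs asymptotically aligned dates and a total energy of larger order than $N$. Bücher and Decker (2026) and Bastian et al. (2026) use maxima over subjects, as does Jirak (2015). These procedures allow general cross-sectional dependence, but their power guarantees require an individually detectable break.

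Minimax theory is available for real-valued series with a *common* break date (Enikeeva and Harchaoui, 2019; Liu, Gao and Samworth, 2021; Li, Chen, Wang and Yu, 2023; Xiang and Gao, 2024). For Gaussian white noise and dense breaks, Liu, Gao and Samworth obtain the rate $\sqrt{N\ln\ln T}$. To our knowledge, the rate for subject-specific dates under unknown serial dependence has not been determined.

We make two contributions. Theorem 1 keeps the assumptions and the null limit of LLS and enlarges their region of consistency. For example, suppose that $N\le T^2$ and that all subjects have breaks of norm $\|\delta\|$, at arbitrary dates in the middle half of the sample. The PE component of LLS needs $T\|\delta\|^2\gg\ln T\ln\ln T$. Tang et al. need $T\|\delta\|^2\gg1$ and aligned dates. We need only $T\|\delta\|^2\gg N^{-1/2}$, which is optimal.

Theorems 2 and 3 determine the minimax rate with no restriction on the dates, under an additional condition that covers independent and locally dependent subjects. For dense breaks and $N\le T^2$ the rate is $\sqrt{N\ln T}$. As $N$ grows it becomes $N/T$, then $N^{3/4}$, then $N/T^2$, then $N^{5/6}$, and so on.

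Several ingredients have precedents. Products of separated observations are used to remove bias by Chen and Qin (2010) and Wang et al. (2022). Higher-order products are used against sparse signals by He et al. (2021) and Zhang, Wang and Shao (2022). The first term of our rate has the form found in sparse Gaussian detection (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). The phase $s^{1/2}N^{1/4}$ parallels the unknown-variance rate that Carpentier and Verzelen (2019) obtain by moment matching. The link between a randomly dated break and a random walk appears in Nyblom (1989). The main new tools are a differenced product statistic that cancels all intermediate cumulants, and linear processes that imitate each even moment of a randomly dated break.

Section 2 gives the model. Section 3 constructs the PE component, Section 4 determines the minimax rate, and Section 5 concludes. The theorems are proved in Appendix A and the supporting propositions in Appendix B.

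We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\mathscr H=L^2[0,1]$, and $\|\cdot\|_O$ for the operator norm. For a random element, $\|V\|_p=(\mathsf E\|V\|^p)^{1/p}$. For a sequence, $|h|_p$ is the $\ell_p$-norm, and $1_A$ is the indicator sequence of the integers in $A$. Positive and negative parts are $x^+$ and $x^-$. *Dyadic* means belonging to $\{1,2,4,\dots\}$. Positive constants $c,C$ may change from line to line and depend only on the numbers $M$ and $K$ introduced below.

## 2 Model and assumptions

We observe

$$X_{it}=\mu_i+\delta_iI(t>\tau_i)+\epsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,\tag{2.1}$$

where $\mu_i,\delta_i\in\mathscr H$ and $1\le\tau_i<T$. We test $H_0$: $\delta_i=0$ for all $i$. Put

$$m_i=\tau_i\wedge(T-\tau_i),\qquad d_i=m_i\|\delta_i\|^2,\qquad \mathcal E=\sum_{i=1}^Nd_i .$$

The total energy $\mathcal E$ is within a factor of two of the squared distance from the array of means to $H_0$. For integers $1\le s\le N$ and $1\le m\le T/2$, let $H_A(s,m)$ be the alternative that at most $s$ subjects break, each with $m_i\ge m$. Thus $H_A(s,1)$ leaves the dates unrestricted. Write

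$$L_m=\ln(eT/m),\qquad L=L_1,\qquad \psi_m(s)=s\ln\big(1+\sqrt{NL_m}/s\big).$$

Fix $M\ge1$, and an integer $K\ge1$ that will control the growth of $N$.

**Assumption 1.** *(i) We have $\epsilon_{it}=\sum_{j\ge0}\mathbf A_{ij}\eta_{i,t-j}$, where the vectors $\eta_t=(\eta_{1t},\dots,\eta_{Nt})$ are centred and i.i.d. over $t$, and*

$$\sum_{j\ge0}(1+j)a_j\le M,\qquad a_j=\max_i\|\mathbf A_{ij}\|_O.\tag{2.2}$$

*(ii) We have $\mathsf E\exp(\|\eta_{it}\|^2/M^2)\le2$ for all $i$, and, for all continuous linear operators $\mathbf B_i$ on $\mathscr H$,*

$$\Big\|\sum_i\mathbf B_i\eta_{it}\Big\|_2\le M\sqrt N\max_i\|\mathbf B_i\|_O.\tag{2.3}$$

These conditions are part of Assumption 1 of LLS, read as in their proofs, with bounds that are uniform in $i$ and cover $\mathbf A_{i0}$. We do not need their conditions on positive definiteness or on the limiting covariance. The next assumption is used only in Section 4.

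**Assumption 2.** *For all real square-integrable $Y_i=f_i(\epsilon_{i1},\dots,\epsilon_{iT})$, we have $\mathsf{Var}(\sum_iY_i)\le M\sum_i\mathsf{Var}(Y_i)$.*

This holds if each error series is independent of all but at most $M-1$ others. It also holds if the matrix of maximal correlations between the $\eta_{i0}$ has row sums at most $M$, because maximal correlation is unchanged by i.i.d. repetition (Witsenhausen, 1975).

## 3 Testing structural breaks

A *contrast* is a sequence $h$ supported in $\{1,\dots,T\}$ with zero sum. Write $X_i(h)=\sum_th_tX_{it}$, which does not depend on $\mu_i$.

Let $w=4K+2$ and $D=2^{4^K+1}w$; in this section $D=2w$ would also do. For a trimming level $m$, let $\mathcal G_m$ be the set of *cells* $z=(v,b)$ such that

$$b\text{ is dyadic},\qquad b\ge m/(4D),\qquad v\in b\mathbb Z,\qquad Db\le v\wedge(T-v)\le5Db .$$

Each cell carries the nested contrasts

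$$h_{z,r}=b^{-1/2}\big(1_{(v+(2r+1)b,\,v+(2r+2)b]}-1_{(v-(2r+1)b,\,v-2rb]}\big),\qquad 0\le r\le2K.$$

They use separated blocks of the window $W_z=(v-wb,v+wb]$. If $v\le\tau_i\le v+b$, every $X_i(h_{z,r})$ has mean $b^{1/2}\delta_i$. For $k\ge1$ and $q=k\wedge K$, define

$$G_k=\sum_{i=1}^N\sum_{z\in\mathcal G_m}\|X_i(h_{z,0})\|^{2(k-q)}\prod_{l=1}^{q}\big\langle X_i(h_{z,2l-1}),X_i(h_{z,2l})\big\rangle,\tag{3.1}$$

and put $\nu_k=\sqrt{NL_m}+Nm^{-q}$. The inner products make the null mean small, so no long-run covariance has to be estimated. Larger values of $k$ target sparser alternatives. We sum over cells so that subjects with different dates reinforce each other.

For a single large break we use the end contrasts of Liu, Gao and Samworth (2021):

$$U=\frac1{\ln(NL)}\max_i\ \max_{b\le T/2\text{ dyadic}}\big\|X_i\big(b^{-1/2}(1_{(T-b,T]}-1_{(0,b]})\big)\big\|^2 .$$

With $\bar k=2K+\lceil\ln(NL)\rceil$, set

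$$R_m=U\vee\max_{k\le\bar k}\frac1k\Big(\frac{G_k^+}{\nu_k}\Big)^{1/k}.\tag{3.2}$$

Let $\widehat Z_{NT}\ge0$ be the PE-CUSUM statistic of LLS. Under their Assumption 1 and $N=O(T^\kappa)$, their Theorem 1 gives the null limit $\sup_x\sum_j\lambda_jB_j^2(x)$ as $N,T\to\infty$. Here the $B_j$ are independent Brownian bridges and the $\lambda_j$ are the eigenvalues of the limiting long-run covariance. Their test is consistent if the CUSUM of the averaged mean functions diverges, or if

$$\max_i\,(m_i/T)\,d_i\gg\ln(N\vee T)\ln\ln(N\vee T).\tag{3.3}$$

For any sequence $\chi_{NT}\to\infty$, however slow, define

$$Z^*_{NT}=\widehat Z_{NT}+\sqrt{N\vee T}\,I(R_m>\chi_{NT}).\tag{3.4}$$

**Theorem 1.** *Let Assumption 1 hold, with $2D\le m\le T/2$ and $N\le m^{2K}$.*

*(i) Under $H_0$, $\mathsf P(R_m>x)\le Cx^{-2}$ for all $x>0$.*

*(ii) We have $\mathsf P(R_m\le c\Lambda)\le C\Lambda^{-1/2}$ in each of the following cases:*

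- *(a) any alternative holds and $\Lambda=\max_id_i/\ln(NL)$;*
- *(b) $H_A(s,m)$ holds and*
$$\Lambda=\frac{\mathcal E}{\psi_m(s)+(N/m)\,I(s>\sqrt{NL_m})}.$$

*(iii) Suppose also that the conditions of Theorem 1 of LLS hold. Then $Z^*_{NT}$ has the same null limit as $\widehat Z_{NT}$. With the same critical value, its test is consistent whenever theirs is, and also whenever $\Lambda/\chi_{NT}\to\infty$ in (a) or (b).*

If $N=O(T^\kappa)$, any trimming level $m\asymp T^\gamma$ with $0<\gamma\le1$ is allowed once $K>\kappa/(2\gamma)$. With $\chi_{NT}=\ln\ln(N\vee T)$, case (a) contains (3.3) and removes the factor $m_i/T$. Case (b) is the main gain, since it allows $\max_id_i\to0$. Theorem 3(i) shows that its rate is optimal if $s\le\sqrt{NL_m}$, and for every $s$ if $N\le m^2L_m$.

## 4 The minimax detection rate

Two questions remain: how to treat breaks near the ends of the sample, and whether the term $N/m$ can be improved.

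The first needs more than Assumption 1. Take scalar errors $\sigma_t\zeta_{it}$, with independent $\zeta_{it}\sim\mathsf N(0,1)$ and $\sigma_t^2\sim\mathsf U[1,2]$. Adding independent $\mathsf N(0,\varepsilon)$ shifts at $t=1$ creates breaks with $\mathcal E$ close to $\varepsilon N$. Yet it only replaces $\sigma_1^2$ by $\sigma_1^2+\varepsilon$, a change of at most $\varepsilon$ in total variation. We therefore impose Assumption 2, and set $m=\lceil T/8\rceil$ in the statistics below.

For dyadic $b\le T/8$, let $h_b^{\rm L}=b^{-1/2}(1_{[2b,3b)}-1_{[b,2b)})$. Let $h_b^{\rm R}$ be its reflection under $t\mapsto T+1-t$, and $h_b^{\rm C}$ its translate by $\lfloor T/2\rfloor$. Breaks near the ends are detected by

$$Q_k=\sum_i\sum_b\Big(\|X_i(h_b^{\rm L})\|^{2k}+\|X_i(h_b^{\rm R})\|^{2k}-2\|X_i(h_b^{\rm C})\|^{2k}\Big).\tag{4.1}$$

By stationarity, its null mean is exactly zero.

For central breaks we reduce the bias of (3.1) by differencing. Given $z=(v,b)$, write $z+n=(v+2wbn,b)$. For $k\le K$, list the subsets of $\{1,\dots,2k\}$ with between $2$ and $2k-1$ elements as $\mathcal S_1,\dots,\mathcal S_J$. For $A\subset\{1,\dots,J\}$, put

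$$n_r(A)=\sum_{j\in A}2^{j-1}I(r\in\mathcal S_j),\qquad h^A_{z,r}=h_{z+n_r(A),\,r}.$$

The choice of $D$ keeps these contrasts inside the sample. Define

$$F_k=\sum_i\sum_{z\in\mathcal G_m}\sum_A(-1)^{|A|}\prod_{l=1}^k\big\langle X_i(h^A_{z,2l-1}),X_i(h^A_{z,2l})\big\rangle .\tag{4.2}$$

The final statistic and its rate are

$$R=R_m\vee\max_{k\le\bar k}\frac1k\Big(\frac{Q_k^+}{\sqrt{NL}}\Big)^{1/k}\vee\max_{k\le K}\Big(\frac{F_k^+}{\sqrt N+NT^{2-3k}}\Big)^{1/k},$$

$$\rho(s)=s\ln\Big(1+\frac{\sqrt{NL}}s\Big)+s\inf_{k\in\{1,2,\dots\}}\Big(\frac{\sqrt N+NT^{2-3k}}{s}\Big)^{1/k}.\tag{4.3}$$

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $T\ge16D$ and $N\le T^K$.*

*(i) Under $H_0$, $\mathsf P(R>x)\le Cx^{-2}$ for all $x>0$.*

*(ii) For every $1\le s\le N$, under $H_A(s,1)$ and with $\Lambda=\mathcal E/\rho(s)$,*
$$\mathsf P(R\le c\Lambda)\le C\Lambda^{-1/2}.$$

Rejecting when $R$ exceeds a constant depending on $(\alpha,M,K)$ thus gives total error at most $\alpha$, once $\mathcal E/\rho(s)$ exceeds another such constant. If $M$ is unknown, $R$ can replace $R_m$ in (3.4).

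For the converse, define

$$\mathcal R(s,m,x)=\inf_\varphi\Big\{\sup_{H_0}\mathsf E\varphi+\sup_{H_A(s,m),\ \mathcal E\ge x}\mathsf E(1-\varphi)\Big\}.$$

The infimum is over all tests. The suprema also range over the $\mu_i$, and over errors that satisfy Assumption 1 and are independent across subjects. Such errors satisfy Assumption 2.

**Theorem 3.** *For $\alpha\in(0,1)$ there are $c_\alpha>0$ and $T_\alpha$, depending only on $(\alpha,M,K)$, such that the following hold for all $1\le s\le N$.*

*(i) If $1\le m\le T/2$, then $\mathcal R(s,m,c_\alpha\psi_m(s))\ge1-\alpha$.*

*(ii) If $T\ge T_\alpha$ and $N\le T^K$, then $\mathcal R(s,1,c_\alpha\rho(s))\ge1-\alpha$.*

Hence $\rho(s)$ is the minimax rate, up to constant factors. If $s\le\sqrt{NL}$ or $N\le T^2L$, the first term of (4.3) determines its order, and unknown serial dependence does not affect the rate. For $s=N=T^\kappa$ the first phases are as follows.

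| $\kappa$ | $(0,2]$ | $(2,4]$ | $[4,8]$ | $[8,12]$ | $[12,14]$ | $[14,56/3]$ |
|---|---|---|---|---|---|---|
| order of $\rho(N)$ | $\sqrt{N\ln T}$ | $N/T$ | $N^{3/4}$ | $N/T^2$ | $N^{5/6}$ | $N/T^{7/3}$ |

The rates $N^{1-1/(2k)}$ and $NT^{-3+2/k}$ continue to alternate for all $k$. In (4.3), $\sqrt N$ is the sampling error of a statistic of degree $2k$, and $NT^{2-3k}$ is the part of its signal that serial dependence can imitate.

## 5 Conclusion

We have enlarged the consistency region of the PE-CUSUM test under its original assumptions. With Assumption 2 added, we have determined the minimax detection rate for subject-specific breaks, at every sparsity and every polynomial dimension. The results concern rates. The constants are not optimised, and those attached to $F_k$ for $k\ge2$ are very large, so these statistics serve to establish attainability. Sharp constants and finite-sample calibration remain open, as does the full minimax rate under Assumption 1 alone.

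## Appendix A: Proofs of the main results

We first state four propositions, which are proved in Appendix B. A superscript $\epsilon$ marks a statistic computed from the errors; under $H_0$ it equals the statistic itself. Put

$$\Sigma_k=\sum_id_i^k,\qquad\Sigma_{k,m}=\sum_{i:\,m_i\ge m}d_i^k,\qquad\Upsilon_k(\nu)=k^k\nu+(k^k\nu\Sigma_k)^{1/2}.$$

Constants do not depend on $k$.

**Proposition A.1.** *Under the conditions of Theorem 1, $\|U^\epsilon\|_2\le C$ and $\|G_k^\epsilon\|_2\le(Ck)^k\nu_k$ for all $k$. Let $\nu\ge\nu_k$. If $k=1$, or if $k\ge2K$ and at most $\nu$ subjects break, then*

$$\mathsf E(c^k\Sigma_{k,m}-G_k)^+\le C^k\Upsilon_k(\nu).$$

**Proposition A.2.** *Under the conditions of Theorem 2, $\|Q_k^\epsilon\|_2\le(Ck)^k\sqrt{NL}$ for all $k$. There are constants $c_0,C_0$ such that, if $k=1$ or at most $\sqrt{NL}$ subjects break, then*

$$\mathsf E(c_0^k\Sigma_k-C_0^k\Sigma_{k,m}-Q_k)^+\le C^k\Upsilon_k(\sqrt{NL}).$$

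**Proposition A.3.** *Under the conditions of Theorem 2, for $k\le K$,*

$$\mathsf EF_k\ge c\Sigma_{k,m}-CNT^{2-3k},\qquad\mathsf{Var}(F_k)\le C\Big(N+\sum_id_i^{2k-1}\Big),$$

*and $|\mathsf EF_k^\epsilon|\le CNT^{2-3k}$.*

For the lower bound, call a scalar process *admissible* if it has the form

$$\epsilon_t=\zeta_t+\sum_{r=1}^n\lambda_r\sum_{j=0}^Tg_r(j)\xi_{r,t-j},\qquad n<2K,\quad|\lambda_r|\le1,\quad|g_r(j)|\le T^{-2}.\tag{A.1}$$

Here the $\zeta_t$ are standard normal, $\xi_{2t},\dots,\xi_{nt}$ are uniform signs, all these variables are independent, and $\xi_{1t}=\zeta_t\xi_{2t}\cdots\xi_{nt}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto $\mathbb V=\{x:\sum_tx_t=0\}$, and let $\gamma$ be the standard Gaussian law on $\mathbb V$. The *projected density* of a series is the $\gamma$-density of its image under $\Pi$. White noise has projected density $1$.

Add to white noise a jump $\pm\sqrt{\vartheta/T}$, with a uniform sign and a uniform date in $\{1,\dots,T-1\}$. By the generating function of the Hermite polynomials, the projected density becomes

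$$f^*=1+\sum_{k\ge1}\vartheta^k\Phi_k,\qquad\Phi_k(x)=\frac1{T-1}\sum_{\tau=1}^{T-1}\frac{|v_\tau|_2^{2k}}{(2k)!}\,\mathrm{He}_{2k}\Big(\frac{v_\tau^\top x}{|v_\tau|_2}\Big),\tag{A.2}$$

where $v_\tau=T^{-1/2}\Pi1_{(\tau,T]}$. As $|v_\tau|_2\le1$, we have $\|\Phi_k\|_{L^2(\gamma)}\le((2k)!)^{-1/2}$.

**Proposition A.4.** *Let $k\le K$ and $T\ge C$. There are finitely many admissible processes, with projected densities $f_j$, and real weights $\pi_j$ such that*

$$\sum_j|\pi_j|\le CT^{3k-2},\qquad\Big\|\Phi_k-\sum_j\pi_j(f_j-1)\Big\|_{L^2(\gamma)}\le CT^{-K}.$$

**Proof of Theorem 1.** (i) By Proposition A.1 and Markov's inequality,

$$\mathsf P(R_m>x)\le Cx^{-2}+\sum_{k\ge1}(C/x)^{2k}.$$

This proves the claim for large $x$. For the remaining $x$ it is trivial.

(ii) We may likewise assume that $\Lambda$ exceeds a large constant. In case (a), take a subject maximising $d_i$ and the dyadic $b$ with $b\le m_i<2b$. Its end contrast has mean $b^{1/2}\delta_i$. Hence $U^{1/2}\ge(\Lambda/2)^{1/2}-(U^\epsilon)^{1/2}$, and the claim follows from $\|U^\epsilon\|_2\le C$.

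For case (b), suppose that a statistic $Y$ satisfies

$$\mathsf E(c^k\Sigma_k-Y)^+\le C^k\Upsilon_k(\nu)\qquad\text{and}\qquad\Sigma_k\ge(c\Lambda k)^k\nu.\tag{A.3}$$

Then $\Upsilon_k(\nu)\le2(c\Lambda)^{-k/2}\Sigma_k$. Markov's inequality gives $\mathsf P(Y<c^k\Sigma_k/2)\le(C/\Lambda)^{k/2}$, and therefore

$$\mathsf P\big\{k^{-1}(Y^+/\nu)^{1/k}\le c\Lambda\big\}\le C\Lambda^{-1/2}.\tag{A.4}$$

Under $H_A(s,m)$ we have $\Sigma_{k,m}=\Sigma_k$. For both choices of $(k,\nu)$ below, Proposition A.1 gives the first part of (A.3) with $Y=G_k$. It remains to check the second.

If $s>\sqrt{NL_m}$, take $k=1$ and $\nu=\nu_1$. Since $\psi_m(s)\ge\sqrt{NL_m}\ln2$, we have $\Sigma_1\ge c\Lambda\nu$.

If $s\le\sqrt{NL_m}$, take

$$k=2K+\big\lceil\ln(\sqrt{NL_m}/s)\big\rceil\le\bar k,\qquad\nu=2\sqrt{NL_m}\ge\nu_k .\tag{A.5}$$

Then $sk\le C\psi_m(s)$ and $\nu\le2e^ks$. Hölder's inequality gives

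$$\Sigma_k\ge s(\mathcal E/s)^k\ge(c\Lambda k)^k\nu.\tag{A.6}$$

In both cases (A.4) proves the claim.

(iii) By (i), $\mathsf P(Z^*_{NT}\ne\widehat Z_{NT})\to0$ under $H_0$. We always have $Z^*_{NT}\ge\widehat Z_{NT}$. If $\Lambda/\chi_{NT}\to\infty$, then (ii) gives $\mathsf P(Z^*_{NT}\ge\sqrt{N\vee T})\to1$. $\Box$

**Proof of Theorem 2.** The conditions of Theorem 1 hold with $m=\lceil T/8\rceil$, because $m^2\ge T$. Part (i) follows as before from Propositions A.1–A.3. For (ii), assume that $\Lambda$ is large and let $\varepsilon_0=c_0/(2C_0)$.

*Case $s\le\sqrt{NL}$.* Choose $k$ and $\nu$ by (A.5), with $L$ in place of $L_m$. Then (A.6) holds, since $\rho(s)\ge\psi_1(s)$. If $\Sigma_{k,m}\le\varepsilon_0^k\Sigma_k$, then

$$c_0^k\Sigma_k-C_0^k\Sigma_{k,m}\ge(c_0/2)^k\Sigma_k,$$

and Proposition A.2 gives (A.3) for $Y=Q_k$. Otherwise Proposition A.1 gives (A.3) for $Y=G_k$. Now apply (A.4).

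*Case $s>\sqrt{NL}$.* Here $\mathcal E\ge c\Lambda\sqrt{NL}$. If $\Sigma_{1,m}\le\varepsilon_0\mathcal E$, apply (A.4) to $Q_1$. If $\max_id_i>\Lambda\ln(NL)$, apply Theorem 1(ii)(a). We may thus assume

$$\Sigma_{1,m}>\varepsilon_0\mathcal E,\qquad\max_id_i\le\Lambda\ln(NL).$$

Since $s>\sqrt N$ and $NT^{2-3K}\le\sqrt N$, every term with $k>K$ in the infimum in (4.3) is at least $(\sqrt N/s)^{1/K}$. This is at least $2^{-1/K}$ times the term with $k=K$. Hence some $k\le K$ satisfies

$$y:=s(\rho(s)/s)^k\ge\tfrac12\big(\sqrt N+NT^{2-3k}\big).$$

Hölder's inequality gives $\Sigma_{k,m}\ge(\varepsilon_0\Lambda)^ky$. By Proposition A.3, $\mathsf EF_k\ge c\Lambda^ky$.

Next, $s\le N\le4y^2$ gives $\rho(s)=s^{1-1/k}y^{1/k}\le Cy^{2-1/k}$. Also $L<N$, so $[\ln(NL)]^{2k-2}\le Cy^{1/k}$. Therefore

$$\mathsf{Var}(F_k)\le C\big\{N+\Lambda\rho(s)[\Lambda\ln(NL)]^{2k-2}\big\}\le C\Lambda^{2k-1}y^2 .$$

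By Chebyshev's inequality, $F_k\ge c\Lambda^ky/2$ with probability at least $1-C/\Lambda$. On that event $R>c\Lambda$. $\Box$

**Proof of Theorem 3.** We first embed (A.1) in the functional model. Take orthonormal $\phi_0,\dots,\phi_n$ in $\mathscr H$ and set

$$\eta_t=\zeta_t\phi_0+\sum_r\xi_{rt}\phi_r,\qquad\mathbf A_jx=\Big\{I(j=0)\langle x,\phi_0\rangle+\sum_r\lambda_rg_r(j)\langle x,\phi_r\rangle\Big\}\phi_0,$$

with $g_r(j)=0$ for $j>T$. For every admissible process,

$$\|\eta_t\|^2\le2\zeta_t^2+2K,\qquad\|\mathbf A_j\|_O\le I(j=0)+2KT^{-2}I(j\le T).$$

After multiplying innovations and operators by small constants, any panel of independent admissible series satisfies Assumption 1. Scaling the means accordingly changes $\mathcal E$ by a constant factor. It therefore suffices to work with scalar admissible errors.

We use the standard bound: the risk is at least one, minus the total variation distance between a null mixture and an alternative mixture, minus the prior mass outside the alternative. Below, $\varepsilon\in(0,1)$ is small depending on $(\alpha,M,K)$.

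(i) Use white noise. Form $s$ disjoint groups of $n_0=\lfloor N/s\rfloor\ge N/(2s)$ subjects. Put

$$\ell=\lfloor\log_2(T/m)\rfloor\ge L_m/3,\qquad\vartheta=\varepsilon\ln(1+\sqrt{NL_m}/s).$$

In each group choose, uniformly and independently, one subject, one sign and one date $\tau=2^lm$ with $0\le l<\ell$. Give that subject the mean $\pm\sqrt{\vartheta/\tau}\,1_{(0,\tau]}$, and give all others mean zero. Then $H_A(s,m)$ holds and $\mathcal E=\varepsilon\psi_m(s)$.

With $l,l'$ independent and uniform, the $\chi^2$-divergence from white noise satisfies

$$1+\chi^2=\Big[1+\frac1{n_0}\mathsf E\big\{\cosh(\vartheta2^{-|l-l'|/2})-1\big\}\Big]^s\le\exp\Big\{\frac{3s(\cosh\vartheta-1)}{n_0\ell}\Big\}.$$

We used $\cosh(\vartheta x)-1\le x^2(\cosh\vartheta-1)$ for $|x|\le1$. Moreover,

$$\cosh\vartheta-1\le(e^\vartheta-1)^2/2\le\varepsilon^2NL_m/(2s^2).$$

Thus $1+\chi^2\le\exp(9\varepsilon^2)$, which proves (i).

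(ii) Write $\rho(s)=\psi_1(s)+s\vartheta_*$, and note that $\vartheta_*\le1$. If $s\le\sqrt{NL}$, then $\rho(s)\le C\psi_1(s)$ and (i) suffices. So assume $s>\sqrt{NL}$, which implies $s>L$. By (i), it is enough to prove the bound with $s\vartheta_*$ in place of $\rho(s)$.

Put $\vartheta=\varepsilon\vartheta_*$ and $p=s/(4N)$. Let $k_*\le K$ be the least $k$ with $T^{2-3k}\le N^{-1/2}$. The definition of $\vartheta_*$ gives $p\vartheta^k\le\varepsilon(N^{-1/2}+T^{2-3k})$ for all $k$. Hence

$$p\vartheta^kT^{3k-2}\le2\varepsilon\quad(k<k_*),\qquad p\vartheta^{k_*}\le2\varepsilon N^{-1/2}.$$

Apply Proposition A.4 for each $k<k_*$, multiply its weights by $p\vartheta^k$, and merge the lists. Using (A.2) for the terms with $k\ge k_*$, and $T^{-K}\le N^{-1}$, we obtain weights with

$$\sum_j|\pi_j|\le C\varepsilon\le\frac14,\qquad\Big\|p(f^*-1)-\sum_j\pi_j(f_j-1)\Big\|_{L^2(\gamma)}\le\frac{C\varepsilon}{\sqrt N}.\tag{A.7}$$

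Define two priors, each independent across subjects.

- *Null.* A subject receives error process $j$ with probability $\pi_j^+$, and white noise otherwise.
- *Alternative.* A subject receives process $j$ with probability $\pi_j^-$. With probability $p$ it receives white noise plus the random jump in (A.2). Otherwise it receives white noise.

The projected densities of one subject are

$$f_{(0)}=1+\sum_j\pi_j^+(f_j-1)\ge\tfrac34,\qquad f_{(1)}=1+\sum_j\pi_j^-(f_j-1)+p(f^*-1).$$

By (A.7), their $\chi^2$-divergence is at most $C\varepsilon^2/N$. The two projected panels are therefore within $C\varepsilon$ in total variation.

To pass to the full data, draw independent $\mu_i\sim\mathsf N(0,\sigma^2)$ under both priors. The data are equivalent to their projections together with the $N$ time averages. Conditionally on everything except the $\mu_i$, the law of these averages approaches $\mathsf N(0,\sigma^2I_N)$ in total variation as $\sigma\to\infty$. By dominated convergence, the full mixtures are within $C\varepsilon$ for large $\sigma$.

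Under the alternative prior, the number of breaks is binomial with mean $s/4$. The number with $m_i\ge T/4$ is binomial with mean at least $s/12$, and each such break has $d_i\ge\vartheta/4$. By Chebyshev's inequality, with probability at least $1-C/s\ge1-C/L$ there are at most $s$ breaks and $\mathcal E\ge s\vartheta/96$. Hence

$$\mathcal R(s,1,\varepsilon s\vartheta_*/96)\ge1-C\varepsilon-C/L,$$

which proves (ii). $\Box$

## Appendix B: Proofs of technical results

We begin with some common estimates. For a contrast $h$, write $X_i(h)=\theta_i(h)+\epsilon_i(h)$, where

$$\theta_i(h)=\delta_i\sum_{t>\tau_i}h_t,\qquad\epsilon_i(h)=\sum_{u\in\mathbb Z}\Big(\sum_{j\ge0}h_{u+j}\mathbf A_{ij}\Big)\eta_{iu}.$$

The coefficient of $\eta_{iu}$ has norm at most $\beta_u(h)=\sum_j|h_{u+j}|a_j$. Young's inequality gives $|\beta(h)|_p\le M|h|_p$.

*Moment bounds.* For independent centred $\mathscr H$-valued $V_u$ and $\lambda>0$, Pinelis (1994, Section 3) gives

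$$\mathsf P\Big(\Big\|\sum_uV_u\Big\|\ge x\Big)\le2e^{-\lambda x}\prod_u\mathsf E\big(e^{\lambda\|V_u\|}-\lambda\|V_u\|\big).$$

Take $V_u=\mathbf B_{iu}\eta_{iu}$ with $\|\mathbf B_{iu}\|_O\le\beta_u$. By Assumption 1(ii), each factor is at most $\exp(C\lambda^2\beta_u^2)$. Optimising in $\lambda$ and integrating gives

$$\Big\|\sum_u\mathbf B_{iu}\eta_{iu}\Big\|_p\le C\sqrt p\,|\beta|_2,\qquad p\ge2.\tag{B.1}$$

If $(V_1,\dots,V_N)$ is independent of $(\eta_u)_{u\in\mathcal J}$, then also

$$\Big\|\sum_i\Big\langle V_i,\sum_{u\in\mathcal J}\mathbf B_{iu}\eta_{iu}\Big\rangle\Big\|_2\le M\sqrt N\,|\beta|_2\max_i\|V_i\|_2.\tag{B.2}$$

Indeed, the terms for different $u$ are orthogonal. For fixed $u$, the map $x\mapsto\langle V_i,\mathbf B_{iu}x\rangle$ has norm at most $\beta_u\|V_i\|_2$ as an operator into the $L^2$-space of the law of $(V_1,\dots,V_N)$. That space is separable and embeds isometrically in $\mathscr H$, so (2.3) applies.

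*Geometry of the cells.* We use four facts.

(G1) There are at most $C$ cells for each $b$, and at most $CL_m$ in total. Also $\sum_zb^{-j}\le Cm^{-j}$ for $1\le j\le K$.

(G2) Every $t\in W_z$ has $b\le t\wedge(T-t)\le6Db$. Thus each date lies in at most $C$ windows, and each window meets at most $C$ others. The mean $\theta_i(h_{z,r})$ equals $\delta_i$ times a number in $[0,b^{1/2}]$, and vanishes unless $\tau_i\in W_z$. In particular, $\|\theta_i(h_{z,r})\|^2\le d_i$.

(G3) If $m_i\ge m$, take the dyadic $b$ with $2Db\le m_i<4Db$ and $v=b\lfloor\tau_i/b\rfloor$. This cell belongs to $\mathcal G_m$. All its contrasts have mean $b^{1/2}\delta_i$, with squared norm at least $d_i/(4D)$.

(G4) Let the *zone* $\mathcal J_r$ consist of the two blocks of $h_{z,r}$, each extended by $b$ to the left. The zones $\mathcal J_0,\dots,\mathcal J_{2K}$ partition $W_z$. For $u\notin\mathcal J_r$, only lags $j>b$ contribute to $\beta_u(h_{z,r})$. Since $\sum_{j>b}a_j\le M/b$,

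$$\sum_{u\notin\mathcal J_r}\beta_u(h_{z,r})^2\le2M^2b^{-2},\qquad\sup_{u\notin\mathcal J_r}\beta_u(h_{z,r})\le Mb^{-3/2}.\tag{B.3}$$

**Proof of Proposition A.1.** The statistic $U$ involves at most $2NL$ terms. Applying (B.1) with $p=4\ln(NL)$ gives $\|U^\epsilon\|_2\le C$.

*The bound on $G_k^\epsilon$.* Fix a cell and let $\mathcal J_{2K+1}=\mathbb Z\setminus W_z$. Write $\epsilon_i(h_{z,r})=\sum_{r'}\epsilon_i^{r,r'}$, where $\epsilon_i^{r,r'}$ collects the innovations in $\mathcal J_{r'}$. Call this piece *foreign* if $r'\ne r$. By (B.1) and (B.3), every piece has $L^{4k}$-norm at most $C\sqrt k$, and every foreign piece has $L^{4k}$-norm at most $C\sqrt k/b$.

Expand the summand of (3.1) in its $2k$ factors. This gives $(2K+2)^{2k}\le C^k$ types of terms. Consider one type, with $j$ foreign pieces.

If $j\ge q$, Hölder's inequality and (G1) bound the $L^2$-norm of its sum over $i$ and $z$ by $(Ck)^kNm^{-q}$.

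If $j<q$, the foreign pieces involve at most $2j<2q$ indices $r,r'$. Hence some $r\in\{1,\dots,2q\}$ is not involved. Its factor is $\epsilon_i^{r,r}$, and no other factor uses innovations from $\mathcal J_r$. The term thus has the form $\langle V_i,\epsilon_i^{r,r}\rangle$ required in (B.2). Its sum over $i$ is centred, with $L^2$-norm at most $(Ck)^k\sqrt N\,b^{-j}$.

For $1\le j<q$, summing these norms over cells gives at most $(Ck)^k\sqrt N$. For $j=0$, the term depends only on innovations in $W_z$, so each cell is uncorrelated with all but $C$ others. The sum over cells then has norm at most $(Ck)^k\sqrt{NL_m}$. Adding all types gives $\|G_k^\epsilon\|_2\le(Ck)^k\nu_k$.

*The signal bound for $k=1$.* By (G2) and (G3),

$$G_1\ge G_1^\epsilon+c\Sigma_{1,m}+\sum_iY_i,$$

where $Y_i$ collects the terms linear in the errors of subject $i$. At most $C$ cells contribute to $Y_i$, so $\|Y_i\|_2\le C\sqrt{d_i}$. Moreover, $Y_i=\sum_u\langle x_{iu},\eta_{iu}\rangle$ with

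$$\|x_{iu}\|\le C\sqrt{d_i}\,\bar\beta_u,\qquad\bar\beta_u=\max_{z,r}\beta_u(h_{z,r}),\qquad|\bar\beta|_2^2\le CL_m .$$

Use (2.3) for the subjects with $d_i\le y$, and the triangle inequality for the others. This gives

$$\Big\|\sum_iY_i\Big\|_2\le C\sqrt{yNL_m}+C\Sigma_1/\sqrt y .$$

For $y=\Sigma_1/\nu$ the right side is at most $C(\nu\Sigma_1)^{1/2}$, as required.

*The signal bound for $k\ge2K$.* Denote the summand of (3.1) by $g_{iz}$. It differs from $g^\epsilon_{iz}$ only if $\delta_i\ne0$ and $\tau_i\in W_z$. For such a pair put

$$\omega=\max_r\|\epsilon_i(h_{z,r})\|,\qquad\theta=b^{1/2}\|\delta_i\|\le\sqrt{d_i}.$$

Then $|g^\epsilon_{iz}|\le\omega^{2k}$ and $\mathsf E\omega^{2k}\le(Ck)^k$.

Suppose that $\theta_i(h_{z,0})\ne0$. By nesting, all other contrasts of the cell have mean $b^{1/2}\delta_i$. If $\omega\le\theta/3$, each inner product is at least $2\theta^2/9$, so $g_{iz}\ge0$. Otherwise $|g_{iz}|\le(4\omega)^{2k}$.

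If instead $\theta_i(h_{z,0})=0$, then

$$|g_{iz}|\le\omega^{2k-2K}(\theta+\omega)^{2K}\le\omega^k(\theta+\omega)^k .$$

In all cases, $g_{iz}^-\le C^k(\omega^{2k}+\omega^kd_i^{k/2})$. For the cell in (G3), splitting again at $\omega=\theta/3$ gives $g_{iz}^+\ge(2\theta^2/9)^k-(2\omega^2)^k$. Consequently,

$$G_k\ge c^k\Sigma_{k,m}-|G_k^\epsilon|-C^k\sum_{(i,z)}\big(\omega^{2k}+\omega^kd_i^{k/2}\big),$$

where the sum has at most $C$ pairs for each subject with a break. Take expectations of the subtracted terms and use $\sum_id_i^{k/2}\le(\nu\Sigma_k)^{1/2}$. $\Box$

**Proof of Proposition A.2.** The three contrasts at scale $b$ are translates of one another up to sign. Hence $\mathsf EQ_k^\epsilon=0$.

Replace $\eta_{iu}$ by an independent copy. By the mean value theorem, Hölder's inequality and (B.1), this changes $\|\epsilon_i(h)\|^{2k}$ by at most $(Ck)^k\beta_u(h)$ in $L^2$. The Efron–Stein inequality bounds a variance by half the sum of such mean squared changes (Boucheron, Lugosi and Massart, 2013, Theorem 3.1). It extends to countably many variables by martingale convergence. The contribution of subject $i$ to $Q_k^\epsilon$ thus has variance at most

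$$(Ck)^{2k}\sum_u\Big(\sum_h\beta_u(h)\Big)^2\le(Ck)^{2k}M^2\sum_t\Big(\sum_h|h_t|\Big)^2\le(Ck)^{2k}L .$$

Here $h$ ranges over the at most $CL$ contrasts in (4.1), and each $t$ lies in at most six of their supports. Assumption 2 now gives the first claim.

Direct calculation gives

$$\theta_i(h_b^{\rm L})=b^{-1/2}\big[(\tau_i+1-b)\wedge(3b-\tau_i-1)\big]^+\delta_i .$$

This formula, with its reflection and translate, shows that each break affects at most six contrasts, and that each mean has squared norm at most $d_i$. It also shows that $h_b^{\rm C}$ is affected only if $m_i\ge m$.

If $\tau_i<m$, take the dyadic $b$ in $(3(\tau_i+1)/8,\,3(\tau_i+1)/4]$. Then $b\le T/8$ and $\|\theta_i(h_b^{\rm L})\|^2\ge d_i/24$. The right end of the sample is symmetric.

For $k=1$, the deterministic part of $Q_1$ is therefore at least $(\Sigma_1-\Sigma_{1,m})/24-C\Sigma_{1,m}$. The part linear in the errors is centred, and has variance at most $C\Sigma_1$ by Assumption 2. This proves the claim for $k=1$.

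If at most $\sqrt{NL}$ subjects break, apply

$$4^{-k}\|\theta\|^{2k}-\|x\|^{2k}\le\|\theta+x\|^{2k}\le4^k\big(\|\theta\|^{2k}+\|x\|^{2k}\big)$$

to each affected contrast. This yields

$$Q_k\ge c^k(\Sigma_k-\Sigma_{k,m})-C^k\Sigma_{k,m}-|Q_k^\epsilon|-C^k\sum_{(i,h)}\|\epsilon_i(h)\|^{2k}.$$

The last sum has at most $6\sqrt{NL}$ terms, each with mean at most $(Ck)^k$. $\Box$

**Proof of Proposition A.3.** Since $m=\lceil T/8\rceil$, there are at most $C$ cells, and each has $b\ge cT$. The windows $W_{z+n}$ are disjoint for distinct $n$. For $n<2^J$ they end by $v+Db/2$, so all their points satisfy $t\wedge(T-t)\ge b$. In particular, $\|\theta_i(h^A_{z,r})\|^2\le d_i$.

Let $f_{iz}$ be the sum over $A$ in (4.2). Apart from a constant, it consists of at most $C$ products, each with at most $2k-1$ mean factors. By (B.1), $\mathsf{Var}(f_{iz})\le C(1+d_i^{2k-1})$. Assumption 2 gives the variance bound.

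By (G2) and (G3), the bounds on the mean follow from

$$\Big|\mathsf Ef_{iz}-\prod_{l=1}^k\big\langle\theta_i(h_{z,2l-1}),\theta_i(h_{z,2l})\big\rangle\Big|\le Cb^{2-3k}.\tag{B.4}$$

To prove (B.4), project the observations onto finitely many basis vectors. The bounds below do not depend on the dimension, so the projection can then be removed by dominated convergence.

Apply the moment–cumulant formula coordinatewise. It writes the mean of each product in (4.2) as a sum over partitions of $\{1,\dots,2k\}$, with one joint cumulant for each block. There are three kinds of partitions.

*Some block equals $\mathcal S_j$.* The cumulant of this block has order at least two, so it does not depend on the means. By stationarity, it is unchanged when all contrasts in the block are translated together. Adding $j$ to $A$ does exactly this, leaves the other blocks unchanged, and reverses the sign. The contribution of the partition therefore cancels in the sum over $A$.

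*All blocks are singletons.* The contribution is a product of inner products of means. It vanishes unless $\tau_i$ lies in all $2k$ windows, which forces $n_1(A)=\dots=n_{2k}(A)$. By uniqueness of binary expansions, each $\mathcal S_j$ with $j\in A$ would then be empty or the whole set. So only $A=\emptyset$ contributes, and it gives the product in (B.4).

*There is a single block.* Joint cumulants add over the independent innovations $\eta_{iu}$. For each $u$, the cumulant term is a linear combination of at most $C$ expected products of inner products, with bounded coefficients. The arguments of these products are equal or independent copies of $\eta_{iu}$, acted on by the coefficient operators. By Hölder's inequality, the contribution for each $A$ is at most $C\sum_u\prod_r\beta_u(h^A_{z,r})$ in absolute value.

The zones of these $2k$ contrasts are disjoint, so each $u$ lies outside at least $2k-1$ of them. By (B.3),

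$$\sum_u\prod_{r=1}^{2k}\beta_u(h^A_{z,r})\le(Mb^{-3/2})^{2k-1}\sum_{r=1}^{2k}|\beta(h^A_{z,r})|_1\le Cb^{-3k+3/2}\,b^{1/2}.$$

This proves (B.4). $\Box$

**Proof of Proposition A.4.** Let $n=2k-1$. Fix the filters $g_r$ in (A.1), and let $f_\lambda$ be the projected density for $\lambda=(\lambda_1,\dots,\lambda_n)$.

*Step 1: expansion in $\lambda$.* Condition on the signs. The series is then

$$(P+\lambda_1\Gamma)\zeta+\sum_{r\ge2}\lambda_r\mathbf m_r,\qquad\zeta=(\zeta_{1-T},\dots,\zeta_T)^\top .$$

Here $P$ selects the last $T$ coordinates, $|\mathbf m_r|_2\le2T^{-1/2}$, and $\Gamma$ is a $T\times2T$ matrix with entries bounded by $T^{-2}$. The Frobenius norm of $\Gamma$ is at most $\sqrt2/T$, so its trace norm is at most $\sqrt{2/T}$.

The projected series is Gaussian on $\mathbb V$, with mean $\mathbf m=\Pi\sum_{r\ge2}\lambda_r\mathbf m_r$ and covariance $I+\Delta$, where

$$\Delta=\Pi\big\{\lambda_1(P\Gamma^\top+\Gamma P^\top)+\lambda_1^2\Gamma\Gamma^\top\big\}\Pi .$$

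With $\Xi=I-(I+\Delta)^{-1}$, its $\gamma$-density is

$$\exp\Big\{-\tfrac12\operatorname{tr}\ln(I+\Delta)+\tfrac12x^\top\Xi x+x^\top(I+\Delta)^{-1}\mathbf m-\tfrac12\mathbf m^\top(I+\Delta)^{-1}\mathbf m\Big\}.$$

For complex $\lambda$ with $\max_r|\lambda_r|\le c\sqrt T$, both $|\mathbf m|_2$ and the trace norm of $\Delta$ are at most $1/10$. On this polydisc the expression is holomorphic in $\lambda$, and $\Xi$ has trace norm at most $1/9$. The squared modulus of the expression is at most $C\exp(x^\top\operatorname{Re}\Xi\,x+2x^\top x_0)$, for a real vector $x_0$ with $|x_0|_2\le1/9$. The $\gamma$-integral of this bound is

$$C\det(I-2\operatorname{Re}\Xi)^{-1/2}\exp\big\{2x_0^\top(I-2\operatorname{Re}\Xi)^{-1}x_0\big\}\le C .$$

Average over the signs and apply Cauchy's formula. For large $T$ and $\lambda\in[-1,1]^n$, we obtain the expansion

$$f_\lambda=\sum_{\mathbf j}\lambda^{\mathbf j}f^{[\mathbf j]},\qquad\|f^{[\mathbf j]}\|_{L^2(\gamma)}\le C(c\sqrt T)^{-|\mathbf j|_1},\tag{B.5}$$

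over multi-indices $\mathbf j$, with convergence in $L^2(\gamma)$.

*Step 2: extraction of one coefficient.* Solving a Vandermonde system gives a fixed, finitely supported signed measure $\varpi$ on $[-1,1]$ with $\int x^j\,d\varpi=I(j=1)$ for $0\le j\le2K$. Let $\mathbf 1=(1,\dots,1)$. Integrating (B.5) against $\varpi^{\otimes n}$ leaves only $f^{[\mathbf 1]}$ and terms of degree greater than $2K$. Since $\varpi$ has total mass zero,

$$\Big\|f^{[\mathbf 1]}-\int(f_\lambda-1)\,d\varpi^{\otimes n}(\lambda)\Big\|_{L^2(\gamma)}\le CT^{-K}.\tag{B.6}$$

*Step 3: identification of the coefficient.* For $f\in L^2(\gamma)$ and $y\in\mathbb V$, put

$$\widehat f(y)=\int f(x)\exp\big(y^\top x-|y|_2^2/2\big)\,d\gamma(x).$$

This transform determines $f$, and it is continuous in $f$ for fixed $y$. Extend $y$ by zero outside $\{1,\dots,T\}$, and let $y^{(r)}_u=\sum_jg_r(j)y_{u+j}$. We have $\widehat{f_\lambda}(y)=\mathsf E\exp(\sum_ty_t\epsilon_t-|y|_2^2/2)$. Differentiating once in each $\lambda_r$ at zero gives

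$$\widehat{f^{[\mathbf 1]}}(y)=\mathsf E\Big[\exp\Big(\sum_ty_t\zeta_t-\frac{|y|_2^2}2\Big)\prod_{r=1}^n\sum_uy_u^{(r)}\xi_{ru}\Big]=\sum_{u=1}^Ty_u\prod_{r=1}^ny_u^{(r)}.\tag{B.7}$$

For the last equality, average $\prod_r\xi_{r,u_r}$ over the signs. The result is $\zeta_u$ if all $u_r$ equal $u$, and zero otherwise.

*Step 4: choice of the filters.* Put $S_u=\sum_{t>u}y_t$ and $V_u=\sum_{t>u}(t-u)y_t$. Then

$$S_0=S_T=0,\qquad y_u=S_{u-1}-S_u,\qquad V_u-V_{u+1}=S_u .$$

For each $l=0,\dots,n-1$, choose $g_1(j)=jT^{-3}$. Let $l$ of the other filters equal $T^{-2}$, and let the remaining $n-1-l$ equal $T^{-2}I(j\ge1)$. For $1\le u\le T$, the corresponding values of $y_u^{(r)}$ are $T^{-3}V_u$, $T^{-2}S_{u-1}$ and $T^{-2}S_u$.

Denote the resulting coefficient by $f_l^{[\mathbf 1]}$. Summing (B.7) over $l$, and then summing by parts, gives

$$\sum_{l=0}^{n-1}\widehat{f_l^{[\mathbf 1]}}(y)=T^{-2n-1}\sum_{u=1}^TV_u\big(S_{u-1}^n-S_u^n\big)=-T^{1-4k}\sum_{u=1}^{T-1}S_u^{2k}.$$

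On the other hand, (A.2) gives

$$\widehat{\Phi_k}(y)=\frac1{(2k)!\,(T-1)\,T^k}\sum_{u=1}^{T-1}S_u^{2k}.$$

We conclude that

$$\Phi_k=-\frac{T^{3k-1}}{(2k)!\,(T-1)}\sum_{l=0}^{n-1}f_l^{[\mathbf 1]} .\tag{B.8}$$

The prefactor is at most $T^{3k-2}$ in absolute value.

*Step 5: conclusion.* To absorb this prefactor, repeat Step 2 with the moment conditions on $\varpi$ imposed for $0\le j\le8K$. The total variation of $\varpi$ still depends only on $K$, and the right side of (B.6) becomes $CT^{-4K}$. Substituting into (B.8) gives a finite combination of functions $f_\lambda-1$. Its total absolute weight is at most $CT^{3k-2}$, and its distance from $\Phi_k$ is at most $CT^{3k-2-4K}\le CT^{-K}$. $\Box$
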